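\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Pfa}{\mathbb{P}_{\mathrm{fa}}}
\newcommand{\Pmd}{\mathbb{P}_{\mathrm{md}}}
\newcommand{\Pinf}{\mathbb{P}_\infty}
\newcommand{\Einf}{\mathbb{E}_\infty}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Tf}{T_{\mathrm{F}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Loss}{\mathcal{R}}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{How Far Is Finite Moving Average Change Detection from Minimax? Bounds of Sharp Order for Independent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrity monitor must report a fault within $m$ samples, except with a small probability $\beta$, and must seldom raise false alarms. The finite moving average (FMA) of log-likelihood ratios is a standard rule for this task. We determine, up to absolute constants, how much it can lose against the best of all stopping times. We assume independent samples, known and mutually absolutely continuous distributions, a log-likelihood ratio without atoms, and a false alarm reference period of at least $m$ samples. Let $\beta\le1/4$ and $0<\eps\le1$, and allow the FMA rule the risk $(1+\eps)\beta$. In the worst case over all such distributions, the ratio of its false alarm probability to the minimax value at risk $\beta$ has the order
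\[
\min\Big\{m,\ \ln\frac2\eps+\ln\ln\frac1\beta+\frac1m\ln\frac1\beta\Big\}.
\]
For long windows and fixed $\eps$, the loss is therefore doubly logarithmic, and some distributions attain it. When sums of two or more log-likelihood ratios have log-concave densities, as for every change in the mean or variance of a scalar Gaussian, the loss is bounded by an absolute constant for all $\beta\le1/2$, with no extra risk. In that case we also give the minimax false alarm probability up to absolute constants. In contrast, the CUSUM and window-limited CUSUM rules with a constant threshold can lose a factor $\beta^{-1+o(1)}$ for a Gaussian mean change.
\end{abstract}

\section{Introduction}
A Global Navigation Satellite System (GNSS) receiver used in a safety-critical application has to warn its user when multipath, interference or spoofing makes the position unreliable. The warning is useful only if it comes within a prescribed time to alert. Monitors are therefore specified by two numbers: the \emph{integrity risk}, which is the probability that the warning is late, and the probability of a false alarm during a reference period.

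Quickest change detection treats a different requirement, a small mean delay, for which the CUSUM rule is optimal \cite{Page,Lorden,Mou86}. A deadline of $m$ samples leads to \emph{transient change detection} (TCD). For this problem, Egea-Roca, Seco-Granados, L\'opez-Salcedo and Poor \cite{Egea} proposed to use the finite moving average (FMA) rule whatever the distributions are. The rule stops when the sum of the last $m$ log-likelihood ratios (LLRs) reaches a threshold. They bounded its two error probabilities and found it better than three competitors in simulations, but left its optimality open. This leaves a designer with a basic question. If the FMA rule misses a specification by a wide margin, could some other stopping time meet it?

\subsection{Related Literature}
For $m=1$, the Shewhart rule is exactly minimax under a run-length constraint \cite{PK,Mou14}. For a change of geometrically distributed duration, a modified CUSUM rule is optimal \cite{TBKN}. For a fixed deadline $m>1$, the CUSUM rule was analyzed in \cite{BN}. The FMA rule was obtained in \cite{GFN12,GFN17,Mana} by optimizing error bounds within a family of window-limited CUSUM (WLC) rules with variable thresholds. Further comparisons among particular rules appear in \cite{Two,SST}, and approximations for the maxima of moving sums in \cite{FS}.

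Recently, Tajer and Heydari \cite{TH} found the exactly optimal rule for a survival-weighted average of the detection probabilities. For the worst-case criteria, they proved that a truncated Shiryaev--Roberts rule is asymptotically minimax in a growing-window regime where its detection probability tends to one. That notion of optimality does not compare the sizes of small integrity risks. We know of no earlier result that determines the loss of the FMA rule against all stopping times uniformly in the distributions, the deadline and the risk.

\subsection{Contributions}
We work with independent samples, known and mutually absolutely continuous distributions, an atomless LLR, and a reference period no shorter than the deadline. The \emph{loss} of a rule is its false alarm probability divided by the smallest one that any stopping time attains at risk $\beta$.

The main result, Theorem~\ref{th:main}, gives the exact order of the worst-case loss of the FMA rule run at risk $(1+\eps)\beta$, for every $m$, $\beta\le1/4$ and $0<\eps\le1$. No moment condition is needed. If the risk may be doubled, this order is $\ln\ln(1/\beta)$ for long windows, and it is at most $\sqrt{\ln(1/\beta)}$ for every window. If no extra risk is allowed, it is $m$.

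Secondly, under a log-concavity condition and for $\beta\le1/2$, Theorem~\ref{th:lc} removes both the extra risk and the logarithms. It also identifies the minimax false alarm probability up to absolute constants. The condition holds for the three multipath metrics of \cite{Egea} at all parameter values. Finally, we prove that the three competitors considered in \cite{Egea} can lose a factor $\beta^{-1+o(1)}$. All these statements concern orders of magnitude. We do not claim that the FMA rule is exactly minimax, and our absolute constants are large.

Section~\ref{sec:back} sets up the problem and Section~\ref{sec:stat} states the theorems. Section~\ref{sec:metrics} applies them to the integrity metrics, Section~\ref{sec:comp} treats the competing rules, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Background on Sequential Change Detection}\label{sec:back}
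\subsection{Transient change detection}
Under $\mathbb P_v$, the samples $x_1,x_2,\dots$ are independent, with density $f_1$ for $v\le n<v+m$ and density $f_0$ otherwise. Under $\Pinf$ they all have density $f_0$. The sample space is arbitrary. Write $y_n=\ln(f_1(x_n)/f_0(x_n))$. We call the pair $(f_0,f_1)$ \emph{admissible} if the two laws are mutually absolutely continuous and the law of $y_1$ has no atoms. \emph{Throughout, the pair is admissible and the reference period satisfies $m_\alpha\ge m$.}

Stopping times take values in $\{1,2,\dots,\infty\}$ and may be randomized. As in \cite{Egea}, their error probabilities are
\begin{equation}
\Pfa(T)=\sup_{l\ge1}\Pinf(l\le T<l+m_\alpha),\qquad
\Pmd(T)=\sup_{v\ge v_0}\mathbb P_v(T\ge v+m\mid T\ge v),
\end{equation}
where conditioning on a null event gives the value zero. The integer $v_0\in\{1,\dots,m+1\}$ is fixed but arbitrary. Our results thus hold whether or not changes during the start-up period are counted. The optimal receiver operating characteristic is
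\begin{equation}
\alpha^*(\beta)=\inf\{\Pfa(T):\ \Pmd(T)\le\beta\}.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They depend on no parameter and no distribution. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{The FMA stopping time}
Let $S_n=y_{n-m+1}+\dots+y_n$ and $S=S_m$. The FMA stopping time is
\begin{equation}
\Tf(h)=\inf\{n\ge m:\ S_n\ge h\}.
\end{equation}
Let $F_i$ be the cumulative distribution function (cdf) of $S$ when all samples have density $f_i$. It is continuous. Put $p=1-F_0(h)$. Theorem~1 of \cite{Egea} gives
\begin{equation}\label{eq:old}
\Pmd(\Tf(h))\le F_1(h),\qquad \Pfa(\Tf(h))\le1-(1-p)^{m_\alpha}\le m_\alpha p .
\end{equation}
The first bound holds because a miss requires $S_{v+m-1}<h$, an event independent of $\{\Tf\ge v\}$. Of the second we use only the union bound $m_\alpha p$.

\subsection{Intermediate distributions}
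For $0\le\theta\le1$ define
\begin{equation}
\psi(\theta)=\ln\int f_0^{1-\theta}f_1^\theta,\quad
f_\theta=f_0^{1-\theta}f_1^\theta e^{-\psi(\theta)},\quad
B_\theta=-\ln\int\sqrt{f_0f_\theta},\quad
\Lambda_\theta=e^{m\psi(\theta)-\theta h}.
\end{equation}
Thus $B_\theta$ is a Bhattacharyya distance, positive for $\theta>0$, and $\Lambda_\theta$ is a Chernoff bound for $p$. We write $\Q_\theta$ and $\E_\theta$ for probability and expectation when all samples have density $f_\theta$.

The map $\theta\mapsto\Q_\theta(S<h)$ is continuous, by dominated convergence. Hence, if $p<1/2$ and $F_1(h)\le1/2$, there is $\theta\in(0,1]$ with $\Q_\theta(S<h)=1/2$. We call such a $\theta$ a \emph{median tilt}.

\section{Statistical Performance of the FMA Stopping Time}\label{sec:stat}
The bound \eqref{eq:old} counts $m_\alpha$ separate tests, although neighboring windows tend to cross the threshold together. The first theorem accounts for this clustering, and it limits the benefit that any other stopping time can draw from it.

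\begin{theorem}\label{th:bounds}
Let $0<\beta\le F_1(h)<1$ and $0<\theta\le1$. Put
\begin{equation}\label{eq:pbar}
\bar p=p+(F_1(h)-\beta)e^{-h},\qquad t_\theta=\ln(8\Lambda_\theta/\bar p).
\end{equation}
Then $t_\theta\ge\ln8$, and
\begin{align}
\Pfa(\Tf(h))&\le m_\alpha\bar p\,\min\{1,\ 67(B_\theta+t_\theta/m)\},\label{eq:ach}\\
\alpha^*(\beta)&\ge\min\Big\{\frac14,\ \frac{m_\alpha\bar p}{8\min\{m,\lceil t_\theta/B_\theta\rceil\}}\Big\}.\label{eq:conv}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

\begin{col}\label{col:ratio}
Under the conditions of Theorem~\ref{th:bounds}, the loss $\Loss=\Pfa(\Tf(h))/\alpha^*(\beta)$ satisfies $\Loss\le\min\{8m,\ 1608\,t_\theta\}$. If $p\ge1/2$, then $\alpha^*(\beta)\ge1/16$ and $\Loss\le16$.
\end{col}
\begin{IEEEproof}
If $\alpha^*(\beta)\ge1/4$, then $\Loss\le4$. Otherwise
\[
\Loss\le8\min\{m,\lceil t_\theta/B_\theta\rceil\}\min\{1,67(B_\theta+t_\theta/m)\}\le8m .
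\]
If $B_\theta\ge t_\theta$, the middle expression is at most $8$. If not, then $\lceil t_\theta/B_\theta\rceil\le2t_\theta/B_\theta$, and it is at most $8\cdot67\cdot3t_\theta$. The last claim follows from \eqref{eq:conv} and $m_\alpha\ge m$.
\end{IEEEproof}

The choice $\theta=1$ already bounds the loss by $C\ln(1/(\eps\beta))$ when $F_1(h)=(1+\eps)\beta$, $\beta\le1/4$ and $0<\eps\le1$. The true dependence on $\beta$ is much weaker. It is given by our main result.

\begin{theorem}\label{th:main}
Let $1\le m\le m_\alpha$, $0<\beta\le1/4$ and $0<\eps\le1$. Put $L=\ln(1/\beta)$ and
\begin{equation}
\Psi=\min\Big\{m,\ \ln\frac2\eps+\ln L+\frac Lm\Big\}.
\end{equation}
\begin{itemize}
\item[(i)] For every admissible pair, a threshold with $F_1(h)=(1+\eps)\beta$ gives
\[
\Pmd(\Tf(h))\le(1+\eps)\beta,\qquad \Pfa(\Tf(h))\le C\,\Psi\,\alpha^*(\beta).
\]
If $mB_1\ge64\ln(8/(\eps\beta))$, then $\Psi$ may be replaced by $\ln(2/\eps)$.
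\item[(ii)] There is an admissible pair for which every threshold with $\Pmd(\Tf(h))\le(1+\eps)\beta$ gives
\[
\Pfa(\Tf(h))\ge c\,\Psi\,\alpha^*(\beta).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Part (i) is proved in Appendix~\ref{app:upper} and part (ii) in Appendix~\ref{app:lower}.
\end{IEEEproof}

For $\eps=1$, the worst-case loss has three regimes:
\begin{equation}\label{eq:regimes}
\Psi\asymp\begin{cases}
m,& m\le\sqrt L,\\
L/m,&\sqrt L\le m\le L/\ln L,\\
\ln L,& m\ge L/\ln L .
\end{cases}
\end{equation}
It is largest for windows of about $\sqrt L$ samples, and it stays bounded as $m\to\infty$.

This answers the designer's question. If any stopping time has risk at most $\beta$ and false alarm probability $\alpha$, then an FMA rule has risk at most $2\beta$ and false alarm probability at most $C\Psi\alpha$, with $\Psi$ as in \eqref{eq:regimes}. Some extra risk is needed in general. Indeed, part (ii) with $\eps=e^{-m}$, together with Corollary~\ref{col:ratio}, shows that the worst-case loss at equal risk has order $m$.

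The loss arises as follows. A window can have a large LLR because of one strong sample or because of many weak ones. In the first case the evidence stays in the window for a long time, and one alarm serves many candidate change times. In the second it serves few. The FMA rule sees only the sum, so it cannot favor the first kind of alarm. A related contrast, between the maximum and the average of likelihood ratios, is known in off-line detection \cite{CW}. Under log-concavity this effect costs only a constant factor.

\begin{theorem}\label{th:lc}
Suppose that $y_1+\dots+y_j$ has a log-concave density under $\Pinf$ for every $j\ge2$. Let $0<\beta\le1/2$ and $F_1(h)=\beta$. Let $\theta$ be a median tilt if $p<1/2$, and let $\theta=0$ otherwise. Then $\Pmd(\Tf(h))\le\beta$ and
\begin{equation}\label{eq:lc}
\alpha^*(\beta)\ \asymp\ \Pfa(\Tf(h))\ \asymp\ \min\big\{1,\ m_\alpha\,p\,\min\{1,B_\theta+1/m\}\big\}.
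\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lc}.
\end{IEEEproof}

The quantity $m_\alpha\min\{1,B_\theta+1/m\}$ is thus the effective number of tests in a reference period, both for the FMA rule and for the best possible rule.

\section{Signal Integrity Metrics}\label{sec:metrics}
In \cite{Egea}, multipath is detected from the carrier-to-noise ratio (C/N$_0$), the code discriminator output (DLLout) and the slope asymmetry metric (SAM). Each is modeled as a change from $\mathcal N(\mu_0,\sigma_0^2)$ to $\mathcal N(\mu_1,\sigma_1^2)$.

Any two distinct Gaussian laws form an admissible pair that satisfies the hypothesis of Theorem~\ref{th:lc}. If $\sigma_0=\sigma_1$, a sum of $j$ LLRs is Gaussian. Otherwise, completing the square shows that it is an affine image of a possibly noncentral chi-squared variable with $j$ degrees of freedom. Such a variable has a log-concave density for $j\ge2$ \cite{FR}. In this section $0<\beta\le1/2$ and $F_1(h)=\beta$. We write $\Phi$ for the standard normal cdf and $\Gamma_m$ for the cdf of $\chi^2_m$.

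\subsection{C/N$_0$ metric (Gaussian mean change)}
\begin{col}\label{col:cn}
Let $\sigma_0=\sigma_1$ and $d=|\mu_1-\mu_0|/\sigma_0$, and suppose that $u=d\sqrt m+\Phi^{-1}(\beta)>0$. Then
\[
\alpha^*(\beta)\asymp\Pfa(\Tf(h))\asymp\min\Big\{1,\ m_\alpha\Phi(-u)\min\Big\{1,\frac{1+u^2}m\Big\}\Big\}.
\]
\end{col}
\begin{IEEEproof}
Here $p=\Phi(-u)$, the median tilt is $\theta=u/(d\sqrt m)$, and $B_\theta=(\theta d)^2/8=u^2/(8m)$. Apply \eqref{eq:lc}.
\end{IEEEproof}

\subsection{DLLout metric (Gaussian variance change)}
\begin{col}
Let $\mu_0=\mu_1=0$ and $\sigma_1>\sigma_0$. Put $s=(\sigma_1/\sigma_0)^2\,\Gamma_m^{-1}(\beta)$, and suppose that $\rho=s/\Gamma_m^{-1}(1/2)>1$. Then \eqref{eq:lc} holds with
\[
p=1-\Gamma_m(s),\qquad B_\theta=\frac12\ln\frac{1+\rho}{2\sqrt\rho}.
\]
\end{col}
\begin{IEEEproof}
The event $\{S\ge h\}$ is $\{\sum_{i\le m}x_i^2\ge\sigma_0^2s\}$. The median tilt therefore gives $f_\theta=\mathcal N(0,\rho\sigma_0^2)$, and a Gaussian integral gives $B_\theta$.
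\end{IEEEproof}

In practice the LLR is computed from a tuned value of the change parameter \cite{Egea}. For these two metrics the FMA rule thresholds $\pm\sum x_i$ or $\sum x_i^2$. Once the direction of the change is fixed, tuning only relabels the threshold. One fixed FMA rule is therefore nearly minimax for many change sizes at once. Take any actual size in that direction for which its single-window miss probability $\beta$ is at most $1/2$. A stopping time with risk at most $\beta$, even one that knows this size, can reduce the false alarm probability by at most the factor $C$.

\subsection{SAM metric (general Gaussian change)}
\begin{col}
For any two distinct Gaussian laws, the FMA rule built from their LLR satisfies $\Pmd(\Tf(h))\le\beta$ and $\Pfa(\Tf(h))\le C\alpha^*(\beta)$.
\end{col}
\begin{IEEEproof}
This is contained in Theorem~\ref{th:lc}, whose hypothesis was checked above.
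\end{IEEEproof}
For this metric we make no claim when the tuned and actual parameters differ.

\section{Comparison with Other Stopping Times and Bounds}\label{sec:comp}
\subsection{The competing rules}
The simulations of \cite{Egea} use three competitors with a constant threshold $h$. The CUSUM rule stops when $\max_{1\le k\le n}(y_k+\dots+y_n)\ge h$. The WLC rule does the same for $n\ge m$, with $k>n-m$. The Shewhart rule stops when $y_n\ge h$. None of them has a guarantee like Theorem~\ref{th:main}.

\begin{prop}
Fix an even $m$ and $m_\alpha\ge m$. Let $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(4z/\sqrt m,1)$ and $\beta=\Phi(-z)$, with $z\to\infty$. If $T$ is one of these three rules and $\Pmd(T)\le2\beta$, then $\Pfa(T)\ge\beta^{-1+o(1)}\alpha^*(\beta)$.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:old}, $\alpha^*(\beta)\le m_\alpha\Phi(-3z)=e^{-(9/2+o(1))z^2}$. The LLRs have means $\pm8z^2/m$ and variance $16z^2/m$. Fix $0<\delta<1$ and take $v=m+1$. Consider the event that the first $m$ LLRs are negative and the next $m$ are each below $(4+\delta)z^2/m$. Its probability is
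\[
(1-o(1))\,\Phi\big(-(1-\delta/4)z/\sqrt m\big)^m,
\]
which exceeds $2\beta$ for large $z$. Hence $h\le(4+o(1))z^2$ for the CUSUM and WLC rules, and $h\le(4+o(1))z^2/m$ for the Shewhart rule.

The first two rules stop by time $m$ if $y_{m/2+1}+\dots+y_m\ge h$. Under $\Pinf$ this sum is $\mathcal N(-4z^2,8z^2)$, so $\Pfa(T)\ge e^{-(4+o(1))z^2}$. For the Shewhart rule, $\Pfa(T)\ge\Pinf(y_1\ge h)\ge e^{-(9/(2m)+o(1))z^2}$, which is larger still. Since $\beta=e^{-(1/2+o(1))z^2}$, the claim follows.
\end{IEEEproof}

\subsection{Numerical example: the size of the constants}
Take $u=5$ in Corollary~\ref{col:cn}. Then $p\approx2.87\cdot10^{-7}$, $\Lambda_\theta=e^{-u^2/2}$, $t_\theta\approx4.64$ and $mB_\theta=3.125$. The bound \eqref{eq:ach} is about $m_\alpha p\min\{1,521/m\}$. For $m=6000$ it is about eleven times smaller than $m_\alpha p$. For the window $m=6$ used in \cite{Egea} it gives no improvement, and our best numerical bound on the loss is the elementary factor $8m$. The gain from the theorems is their uniformity in $m$ and in the distributions.

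\section{Conclusions}\label{sec:concl}
For independent samples from an admissible pair, with $m_\alpha\ge m$ and $\beta\le1/4$, we have found the order of the largest possible gap between the FMA rule and the minimax rule. If the risk may be doubled, the gap in false alarm probability is of order $\ln\ln(1/\beta)$ for long windows and at most of order $\sqrt{\ln(1/\beta)}$ for all windows. For Gaussian changes it is bounded by an absolute constant at equal risk. This justifies, up to these factors, the proposal of \cite{Egea} to use one rule for every kind of change. The best constants, and the case of dependent samples, are not addressed here.

\appendices
\section{Proof of Theorem \ref{th:bounds}}\label{app:bounds}
The following notation is used in all the appendices:
\[
\varphi(s)=\min\{1,e^{s-h}\},\qquad \varphi_\theta(s)=\varphi(s)e^{-\theta(s-h)}\le1,\qquad q=\E_0\varphi(S)=p+F_1(h)e^{-h}.
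\]
Let $\xi_v=\varphi(S_{v+m-1})$, and let $\mathbb P_v^\theta$ be $\mathbb P_v$ with $f_1$ replaced by $f_\theta$. A change of measure gives, for any random variable $X\ge0$,
\begin{equation}\label{eq:cm}
\Einf[\xi_vX]=\Lambda_\theta\,\mathbb E_v^\theta[\varphi_\theta(S_{v+m-1})X]\le\Lambda_\theta\,\mathbb E^\theta_vX .
\end{equation}
In particular $0<p\le\bar p\le q\le\Lambda_\theta$, so $t_\theta\ge\ln8$.

\subsection{Probability of false alarm of the FMA rule}
We use three published facts.
\begin{itemize}
\item[(F1)] Spitzer's combinatorial lemma \cite[Thm.~2.2]{Spitzer}. Let $d_1,\dots,d_w$ be real numbers and $\pi$ a uniform random permutation of $\{1,\dots,w\}$. Then $\max_{0\le j\le w}\sum_{i\le j}d_{\pi(i)}$ has the same law as $\sum_O(\sum_{i\in O}d_i)^+$, where $O$ runs over the cycles of $\pi$.
\item[(F2)] Negative association \cite{JP}. Permute a fixed real vector uniformly at random. For nonnegative nondecreasing functions of disjoint sets of its coordinates, the mean of the product is at most the product of the means.
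\item[(F3)] Hoeffding's bound \cite[Sec.~5]{Hoeffding}. If $U$ is a U-statistic of order $j$ in $m$ independent and identically distributed variables, with kernel in $[0,2]$, then $\E e^{a(U-\E U)}\le e^{a^2/(2\lfloor m/j\rfloor)}$ for $a>0$. This is at most $e^{a^2j/m}$.
\end{itemize}

\begin{lemma}\label{lem:scan}
Let $\tau=\ln(e\Lambda_\theta/p)\ge1$ and $\kappa=B_\theta+\tau/m$. For integers $0\le w\le m$,
\[
P_w:=\Pinf\Big(\max_{0\le j\le w}S_{m+j}\ge h\Big)\le p\,e^{1+8w\kappa}.
\]
\end{lemma}
\begin{IEEEproof}
The case $w=0$ is trivial, so let $w\ge1$. We have $S_{m+j}=S+\sum_{i\le j}(y_{m+i}-y_i)$. Permuting the pairs $(y_i,y_{m+i})$, $i\le w$, changes neither their joint law nor $S$. For a set $O$, put $Y_O=\sum_{i\in O}y_i$ and $Y'_O=\sum_{i\in O}y_{m+i}$. By (F1), with $\pi$ independent of the samples,
\[
P_w=\E_\pi\,\Pinf\Big(\sum_{i=w+1}^my_i+\sum_O\max\{Y_O,Y'_O\}\ge h\Big).
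\]
Ties have probability zero. Exchanging $y_i$ and $y_{m+i}$ for all $i$ in one cycle preserves the joint law and the displayed event. We may therefore require $Y_O>Y'_O$ in every cycle, at the price of a factor $2$ per cycle. The event then becomes $\{S\ge h\}$. If $G_j$ is the cdf of $y_1+\dots+y_j$ under $\Pinf$, integrating out the $Y'_O$ gives
\[
P_w=\E_\pi\E_0\Big[\one\{S\ge h\}\prod_O2G_{|O|}(Y_O)\Big].
\]
Condition on the unordered values $y_1,\dots,y_m$, which determine $S$. By (F2), the conditional mean of the product is at most $\prod_OU_{|O|}$, where
\[
U_j=\binom mj^{-1}\sum_{I\subseteq\{1,\dots,m\},\,|I|=j}2G_j(Y_I).
\]

We bound $U_j$ through its behavior under $\Q_\theta$. Let $Y$ and $Y'$ be independent sums of $j$ LLRs, under $f_\theta$ and $f_0$ respectively. Then $\E_\theta U_j-1=\Pr(Y>Y')-\Pr(Y'>Y)$. This is at most the total variation distance between $f_\theta^{\otimes j}\otimes f_0^{\otimes j}$ and $f_0^{\otimes j}\otimes f_\theta^{\otimes j}$. These laws have Bhattacharyya coefficient $e^{-2jB_\theta}$, so the distance is at most $(1-e^{-4jB_\theta})^{1/2}\le2\sqrt{jB_\theta}$. Thus
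\[
U_j\le1+u_j,\qquad u_j=2\sqrt{jB_\theta}+X_j,\qquad X_j=(U_j-\E_\theta U_j)^+ .
\]
Write $[s^w]$ for the coefficient of $s^w$. The cycle index formula for the symmetric group and $u_j\ge0$ give
\[
\E_\pi\prod_O(1+u_{|O|})=[s^w]\ \frac1{1-s}\exp\Big(\sum_{j\le w}\frac{u_js^j}j\Big)\le\exp\Big(\sum_{j\le w}\frac{u_j}j\Big).
\]
Put $H=\sum_{j\le w}j^{-1/2}\le2\sqrt w$ and $X=\sum_{j\le w}X_j/j$. We have shown that
\begin{equation}\label{eq:Pw}
P_w\le e^{4\sqrt{wB_\theta}}\ \E_0[e^X\one\{S\ge h\}].
\end{equation}
The variable $X$ is a convex combination of the variables $HX_j/\sqrt j$. By convexity and (F3),
\[
\E_\theta e^{aX}\le1+e^{a^2H^2/m}\le2e^{4a^2w/m}.
\]
H\"older's inequality with exponent $a=2\tau$, followed by \eqref{eq:cm}, now gives
\[
\E_0[e^X\one\{S\ge h\}]\le p^{1-1/a}\big(\Lambda_\theta\E_\theta e^{aX}\big)^{1/a}\le p\,e^{\tau/a+4aw/m}=p\,e^{1/2+8w\tau/m}.
\]
Insert this in \eqref{eq:Pw} and use $4\sqrt{wB_\theta}\le1/2+8wB_\theta$.
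\end{IEEEproof}

Take $w=\lfloor1/(8\kappa)\rfloor\le m$. A reference period is covered by $\lceil m_\alpha/(w+1)\rceil$ groups of $w+1$ consecutive windows. Since $\kappa m_\alpha\ge1$, there are at most $8\kappa m_\alpha+1\le9\kappa m_\alpha$ groups. Hence $\Pfa(\Tf(h))\le9e^2\kappa m_\alpha p\le67\kappa m_\alpha p$. The function $s\ln(e\Lambda_\theta/s)$ increases on $(0,\Lambda_\theta]$, so $p\tau\le\bar p\,t_\theta$. Together with \eqref{eq:old}, this proves \eqref{eq:ach}.

\subsection{A lower bound for every stopping time}
One alarm is timely for $m$ change times. The next lemma shows that many alarms are needed if only a few of these change times fit the data.

\begin{lemma}\label{lem:count}
Let $V\subseteq\{m+1,\dots,m+m_\alpha\}$. Suppose that a number $N$ and events $\G_v$, $v\in V$, satisfy:
\begin{itemize}
\item[(a)] $\Einf[\xi_v\one_{\G_v^c}]\le\bar p/4$ for every $v\in V$;
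\item[(b)] $\sum_{v\in V\cap I}\xi_v\one_{\G_v}\le N$ on every sample path, for every set $I$ of $m$ consecutive integers.
\end{itemize}
Then $\alpha^*(\beta)\ge\min\{1/4,\ |V|\bar p/(8N)\}$.
\end{lemma}
\begin{IEEEproof}
Let $\Pmd(T)\le\beta$ and $\alpha=\Pfa(T)\le1/4$. For $v\in V$ we have $\Pinf(T<v)\le2\alpha\le1/2$. The variable $\xi_v$ is independent of $\{T\ge v\}$, has mean $q$, and is at most $e^{-h}\,d\mathbb P_v/d\Pinf$. Therefore
\[
\Einf[\xi_v\one\{v\le T<v+m\}]\ge q\,\Pinf(T\ge v)-e^{-h}\mathbb P_v(T\ge v+m)\ge(q-\beta e^{-h})\Pinf(T\ge v)\ge\bar p/2 .
\]
By (a), the left side remains at least $\bar p/4$ when $\one_{\G_v}$ is inserted. Sum over $v$ and apply (b) with $I=\{T-m+1,\dots,T\}$. This gives $|V|\bar p/4\le N\,\Pinf(m<T<2m+m_\alpha)\le2N\alpha$.
\end{IEEEproof}

To build the events, we use the two-sided random walk familiar from change-point estimation \cite{Hinkley}. Given real scores $g_i$ and a maximal lag $k$, call a lag $j\in\{1,\dots,k\}$ \emph{bad at $v$} if
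\[
g_v+\dots+g_{v+j-1}\le0\qquad\text{or}\qquad g_{v-j}+\dots+g_{v-1}>0 .
\]
Let $R_v$ be the largest bad lag, or $0$ if there is none. A lag $j\le k$ is always bad at $v$ or at $v+j$, because the same sum is tested in opposite directions. So two positions at distance $j\le k$ that both have $R<r$ must have $j<r$. Consequently, for every integer $r\ge1$,
\begin{equation}\label{eq:pack}
\text{among any $k+1$ consecutive positions, at most $r$ have $R_v<r$.}
\end{equation}

Now take $g_i=\ln(f_\theta(x_i)/f_0(x_i))$ and $k=m-1$. Under $\mathbb P_v^\theta$ with $v>m$, both $\exp(-\frac12\sum_{i=v}^{v+j-1}g_i)$ and $\exp(\frac12\sum_{i=v-j}^{v-1}g_i)$ are nonnegative supermartingales in $j\le k$, with mean $e^{-jB_\theta}$. The maximal inequality gives
\begin{equation}\label{eq:tail}
\mathbb P_v^\theta(R_v\ge r)\le2e^{-rB_\theta}.
\end{equation}
Let $V=\{m+1,\dots,m+m_\alpha\}$, $r=\lceil t_\theta/B_\theta\rceil$ and $\G_v=\{R_v<r\}$. Condition (a) follows from \eqref{eq:cm} and \eqref{eq:tail}. Condition (b) holds with $N=r$ by \eqref{eq:pack}. Both conditions also hold with $N=m$ if each $\G_v$ is the sure event. This proves \eqref{eq:conv}.

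\section{Proof of Theorem \ref{th:main}(i)}\label{app:upper}
The bound on $\Pmd$ is \eqref{eq:old}. Write $B=B_1$ and $J=\ln(8/(\eps\beta))$. Since $F_1(h)=(1+\eps)\beta$,
\begin{equation}\label{eq:slack}
\bar p=p+\eps\beta e^{-h}\ge\eps q/2,\qquad t_1\le J .
\end{equation}
Corollary~\ref{col:ratio} gives $\Loss\le8m$. It remains to prove $\Loss\le C\ln(2/\eps)$ when $mB\ge64J$, and $\Loss\le C(\ln(2/\eps)+\ln L+L/m)$ otherwise.

\subsection{The case $mB\ge64J$}
Put $w=\lceil23/B\rceil\le m$ and $k=\lfloor m/w\rfloor$, so that $kw\ge m/2$. Cut time into blocks of $w$ samples, one of which starts at $m+1$. Let $V$ be the set of block starts in $\{m+1,\dots,m+m_\alpha\}$. Then $|V|\ge m_\alpha/w$.

Give a block the score $+1$ if its LLR is positive, and $-1$ otherwise. By Markov's inequality, the score $+1$ has probability at most $e^{-wB}$ under $f_0$, and the score $-1$ has probability at most $e^{-wB}$ under $f_1$. Define $R_v$ as in Appendix~\ref{app:bounds}, with blocks as positions and maximal lag $k$. Let $r=\lceil\log_2(64/\eps)\rceil$ and $\G_v=\{R_v<r\}$. Any $m$ consecutive times contain at most $k+1$ block starts. By \eqref{eq:pack}, condition (b) of Lemma~\ref{lem:count} holds with $N=r$.

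To check (a), let $\mathcal H_v$ be the event that more than $k/16$ of the $k$ consecutive blocks beginning at $v$ score $-1$. Since $wB\ge23>32\ln2$,
\[
\Einf[\xi_v\one_{\mathcal H_v}]\le e^{-h}\,2^ke^{-kwB/16}\le e^{-h}e^{-kwB/32}\le e^{-h}e^{-mB/64}\le e^{-h}\eps\beta/8\le\bar p/8 .
\]
Next consider the probability measure $q^{-1}\xi_v\,d\Pinf$. Under it these $k$ blocks are exchangeable, and the earlier samples are still independent with density $f_0$. Condition on the number of negative blocks among the $k$, and suppose it is at most $k/16$. Then any $i$ specified blocks are all negative with probability at most $16^{-i}$. So at least half of the first $j$ blocks are negative with probability at most $2^j16^{-j/2}=2^{-j}$. Likewise, more than half of the $j$ blocks before $v$ are positive with probability at most $2^{-j}$. Summing over $j\ge r$ and using \eqref{eq:slack},
\[
\Einf[\xi_v\one_{\mathcal H_v^c}\one\{R_v\ge r\}]\le2^{2-r}q\le\eps q/16\le\bar p/8 .
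\]
This proves (a), so $\alpha^*(\beta)\ge\min\{1/4,\ m_\alpha\bar p/(8rw)\}$.

On the other hand, \eqref{eq:ach} with $\theta=1$ and $t_1\le mB/64$ gives $\Pfa(\Tf(h))\le m_\alpha\bar p\min\{1,69B\}$. Since $w\min\{1,69B\}\le1+23\cdot69$, we obtain $\Loss\le Cr\le C\ln(2/\eps)$.

\subsection{The case $mB<64J$}
By Corollary~\ref{col:ratio} we may assume $p<1/2$, so a median tilt $\theta$ exists. We need a lower bound on $q/\Lambda_\theta$, the ratio of a Bayes error to its Chernoff bound. Nonasymptotic bounds of this type appear in \cite{ZL,KPJ}. The version below needs no moments and depends on $m$ only through $mB$.

\begin{lemma}\label{lem:chernoff}
For a median tilt $\theta$, we have $\Lambda_\theta\le64\,e^{2+2B}(mB+2)^2\,q$.
\end{lemma}
\begin{IEEEproof}
The function $\psi$ is convex and nonpositive on $[0,1]$. Hence $-B=\psi(1/2)\le(\psi(\theta)+\psi(1-\theta))/2\le\psi(\theta)/2$. Split the window into $n\le mB+1$ blocks of at most $\lceil1/B\rceil$ samples. The LLR $Y_i$ of a block of length $j$ satisfies
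\[
\E_\theta e^{(1-\theta)Y_i}=\E_\theta e^{-\theta Y_i}=e^{-j\psi(\theta)}\le e^{2+2B}.
\]
Under $\Q_\theta$, take an independent copy of the window, with block LLRs $Y_i'$ and total $S'$. Put $D_i=\theta(1-\theta)(Y_i'-Y_i)$. By Jensen's inequality,
\[
\E_\theta e^{D_i}\le\big(\E_\theta e^{(1-\theta)Y'_i}\big)^\theta\big(\E_\theta e^{-\theta Y_i}\big)^{1-\theta}\le e^{2+2B}.
\]
Let $u=2+2B+\ln(8n)$. By Markov's inequality and the choice of $\theta$, the event $\{S<h\le S',\ \max_iD_i\le u\}$ has probability at least $1/4-1/8$.

Replace the blocks one at a time: $S^{(i)}=\sum_{l\le i}Y'_l+\sum_{l>i}Y_l$ for $0\le i\le n$. Each $S^{(i)}$ has the law of $S$. On the above event there is an $i$ with $S^{(i-1)}<h\le S^{(i)}$, and then
\[
\varphi_\theta(S^{(i-1)})^\theta\,\varphi_\theta(S^{(i)})^{1-\theta}=e^{-D_i}\ge e^{-u}.
\]
So $\sum_{i=0}^n\varphi_\theta(S^{(i)})\ge e^{-u}$ on this event. Taking means and using \eqref{eq:cm} gives $(n+1)q/\Lambda_\theta\ge e^{-u}/8$, which implies the claim.
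\end{IEEEproof}

By Lemma~\ref{lem:chernoff}, \eqref{eq:slack} and $mB<64J$,
\[
t_\theta\le\ln(1024/\eps)+2+128J/m+2\ln(64J+2).
\]
As $L\ge1$, we have $J=L+\ln(8/\eps)\le8L/\eps$. Using the equality in the term $J/m$ and the inequality inside the logarithm gives $t_\theta\le C(\ln(2/\eps)+\ln L+L/m)$. Corollary~\ref{col:ratio} completes the proof.

\section{Proof of Theorem \ref{th:main}(ii)}\label{app:lower}
Put
\[
k_1=\frac12\ln\frac1{3\eps},\qquad k_2=\frac14\ln\frac L4+\frac L{16m},\qquad k=\big\lfloor\min\{m/2,\ \max\{k_1,k_2\}\}\big\rfloor .
\]
Then $\Psi\le C\max\{1,k\}$.

Suppose first that $k\le0$. Take a Gaussian mean change so small that $\mathbb P_{m+1}$ and $\Pinf$ are within $1/4$ in total variation. A rule with risk at most $1/2$ has $\mathbb P_{m+1}(T\le2m)\ge1/2$. Hence $\Pinf(T\le2m)\ge1/4$ and $\Pfa(T)\ge1/8\ge\alpha^*(\beta)/8$, which suffices.

From now on $1\le k\le m/2$. We construct a pair with loss at least $k/17$. In it, one strong sample carries slightly less evidence than $k$ weak samples.

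\subsection{Choice of the parameters}
For $a>0$ put $W=\sum_{i=0}^k\binom mia^i$, $b=2\eps W/m$ and $Z=1+a+b$. We claim that $a$ can be chosen so that
\begin{equation}\label{eq:param}
WZ^{-m}=\beta,\qquad \binom mka^k\ge\frac{\eps W}2 .
\end{equation}
The ratio $\binom mka^k/W$ increases with $a$. The function $WZ^{-m}$ is continuous and tends to zero as $a\to\infty$. So it is enough to find one $a$ that satisfies the second condition and $WZ^{-m}\ge\beta$. We use $Z\le(1+a)(1+b)$ and $1\le W\le(1+a)^m$.

If $k\le k_1$, take $a=k/(m-k)\le2k/m$. The numbers $\binom mia^i(1+a)^{-m}$ form the binomial law with integer mean $k$, for which $k$ is a mode and a median \cite{KB}. Hence $\binom mka^k\ge W/(k+1)\ge e^{-2k}W\ge\eps W$ and $W\ge(1+a)^m/2$. Also $mb\le2\eps e^{2k}\le2/3$, so $(1+b)^m\le2$. Thus $WZ^{-m}\ge1/4\ge\beta$.

If $k\le k_2$, take $a=4k/m$. Each term of $W$ is at least twice the preceding one, so $\binom mka^k\ge W/2$. Moreover,
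\[
(1+a)^m\le e^{4k}\le\frac L4e^{L/(4m)}\le e^{L/2},\qquad b\le\frac L{2m}e^{L/(4m)}\le e^{L/(2m)}-1 .
\]
Thus $Z^m\le e^L$ and $WZ^{-m}\ge\beta$. This proves the claim. Fix $a$ as in \eqref{eq:param}.

\subsection{The distributions and a competing rule}
Let $\mu\downarrow0$ and put $\nu=2b(\mu/a)^k$. All terms $o(1)$ below refer to this limit and are uniform in $h$. A sample consists of a symbol $s\in\{0,1,2\}$ and a number $u\in[0,1]$.
\begin{itemize}
\item Under $f_0$, the symbol has probabilities proportional to $(1,\mu,\nu)$, and $u$ is independent and uniform.
\item Under $f_1$, the symbol has probabilities $(1,a,b)/Z$. Given $s$, the density of $u$ is proportional to $e^{\mu^2u}$ if $s=0$, and to $e^{\mu u}$ otherwise.
\end{itemize}
The pair is admissible. A window with $i$ ones and $j$ twos has
\begin{equation}\label{eq:levels}
e^S=(1+o(1))\,Z^{-m}\,2^{-j}(a/\mu)^{i+kj}.
\end{equation}

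Consider the rule that stops as soon as it sees a two, or sees $k+1$ ones among the last $m$ samples. It can miss only if the change window has no two and at most $k$ ones. Its risk is therefore at most $WZ^{-m}=\beta$. A union bound gives
\begin{equation}\label{eq:comp}
\alpha^*(\beta)\le m_\alpha(\nu+2^m\mu^{k+1})=(1+o(1))\,m_\alpha\nu .
\end{equation}

\subsection{False alarms of the FMA rule}
Suppose that $\Pmd(\Tf(h))\le(1+\eps)\beta$, and put $h'=h-m\mu^2$. For small $\mu$, the LLR of a sample with symbol zero exceeds that of any other sample by at most $\mu^2$. So if the first $m$ symbols are zeros, then $S_n\le S_{2m}+m\mu^2$ for $m\le n\le2m$. Taking $v=m+1$ gives $\Pmd(\Tf(h))\ge(1-o(1))F_1(h')$. Hence $F_1(h')\le(1+\eps)\beta+o(1)$.

Let $\K$ be the set of windows with exactly $k$ ones and no two. Let $\mathcal W\supset\K$ be the set of windows that have either at most $k$ ones and no two, or a single two and no one. By \eqref{eq:param},
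\[
\Q_1(\K)\ge\eps\beta/2,\qquad\Q_1(\mathcal W)=(W+mb)Z^{-m}=(1+2\eps)\beta .
\]
It follows that $\Q_1(\mathcal W,\,S\ge h')\ge\eps\beta-o(1)$. By \eqref{eq:levels}, every window in $\K$ has a larger LLR than every window in $\mathcal W\setminus\K$. So $\{S\ge h'\}$ either contains $\K$ or is disjoint from $\mathcal W\setminus\K$. In both cases $\Q_1(\K,\,S\ge h')\ge\eps\beta/2$ for small $\mu$.

Given the symbols of a window in $\K$, the sum $S$ contains an independent term $\mu u$, so its density is at most $2/\mu$. Replacing $h'$ by $h$ therefore costs at most $2m\mu=o(1)$. By \eqref{eq:levels},
\begin{equation}\label{eq:pk}
\Q_0(\K,\,S\ge h)\ge(1-o(1))\frac{\eps W}2\Big(\frac\mu a\Big)^k=(1-o(1))\frac{m\nu}8 .
\end{equation}

For $m\le n<m+m_\alpha$, let $E_n$ be the following event: the window ending at $n$ lies in $\K$, $S_n\ge h$, and all symbols outside this window up to time $m+m_\alpha-1$ are zeros. By \eqref{eq:pk}, $\Pinf(E_n)\ge(1-o(1))m\nu/8$. On $E_n$, let $D$ be the distance between the first and the last of the $k$ ones. At most $m-D$ windows contain them all, so at most $m-D$ of the events $E_{n'}$ occur. Given $E_n$, the ones occupy a uniform random $k$-subset of the window. Hence
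\[
\Einf[m-D\mid E_n]=m-\frac{(k-1)(m+1)}{k+1}\le\frac{2m}k .
\]
Each $E_n$ forces an alarm between times $m$ and $m+m_\alpha-1$. By Jensen's inequality,
\[
\Pfa(\Tf(h))\ge\Pinf\Big(\bigcup_nE_n\Big)\ge\sum_n\Einf\Big[\frac{\one_{E_n}}{m-D}\Big]\ge\frac k{2m}\sum_n\Pinf(E_n)\ge(1-o(1))\frac{k\,m_\alpha\nu}{16}.
\]
Comparison with \eqref{eq:comp} gives a loss of at least $k/17$ for small $\mu$.

\section{Proof of Theorem \ref{th:lc}}\label{app:lc}
Here $\bar p=p$. By \eqref{eq:old}, $\alpha^*(\beta)\le\Pfa(\Tf(h))$. So we need an upper bound on $\Pfa(\Tf(h))$ and a matching lower bound on $\alpha^*(\beta)$. If $p\ge1/2$, all three terms of \eqref{eq:lc} lie in $[1/16,1]$, by Corollary~\ref{col:ratio}. If $m<32$, they all have the order $\min\{1,m_\alpha p\}$, by Theorem~\ref{th:bounds}. Assume now that $p<1/2$ and $m\ge32$.

Exponential tilting preserves log-concavity, so the hypothesis also holds under $\Q_\theta$. We use two standard facts \cite[Sec.~5]{LV}: a log-concave density on the line has a log-concave cdf, and it is bounded by the reciprocal of its standard deviation. Let $\sigma^2$ be the variance of $S$ under $\Q_\theta$. Put $\omega=1+\theta\sigma$ and $K=mB_\theta$.

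\subsection{The upper bound}
Let $F$ be the cdf of $S$ under $\Q_\theta$. Its mean is within $\sigma$ of its median $h$, so Chebyshev's inequality gives $F(h+3\sigma)\ge3/4$. By log-concavity,
\[
F(h+3\sigma/\omega)\ge\tfrac12(3/2)^{1/\omega}\ge\tfrac12+\tfrac1{5\omega}.
\]
Therefore
\begin{equation}\label{eq:plow}
\frac p{\Lambda_\theta}=\E_\theta\big[e^{-\theta(S-h)}\one\{S\ge h\}\big]\ge\frac{e^{-3}}{5\omega}\ge\frac1{101\,\omega}.
\end{equation}

Next we bound $\omega$ in terms of $K$. Let $j=\lfloor m/16\rfloor$, so that $j\ge2$ and $j\ge m/32$. Put $Y=\theta(y_1+\dots+y_j)-j\psi(\theta)$. Under $\Q_\theta$ its density is at most $d=6/(\theta\sigma)$, and $\E_\theta e^{-Y}=1$. Splitting at $Y=s$, where $e^s=2d$, gives
\[
e^{-jB_\theta}=\E_\theta e^{-Y/2}\le e^{s/2}+2de^{-s/2}=\sqrt{8d}.
\]
Thus $\theta\sigma\le48e^{2jB_\theta}$, and
\begin{equation}\label{eq:omega}
\omega\le49\,e^{K/8}.
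\end{equation}
By \eqref{eq:plow} and \eqref{eq:omega}, $t_\theta\le11+K/8$. The upper bound in \eqref{eq:lc} now follows from \eqref{eq:ach}.

\subsection{The lower bound}
If $K\le40$, then $B_\theta+1/m\le41/m$, and \eqref{eq:conv} is enough. Let $K>40$. We apply Lemma~\ref{lem:count} with $V=\{m+1,\dots,m+m_\alpha\}$ and the variables $R_v$ of \eqref{eq:tail}. We allow a larger $R_v$ when the window is further below the threshold:
\[
r=\lceil10/B_\theta\rceil,\qquad i_v=\lfloor(h-S_{v+m-1})^+\rfloor,\qquad\G_v=\{R_v<r(i_v+1)\}.
\]
Since $\xi_v\le e^{-i_v}$, property \eqref{eq:pack} bounds the sum in condition (b) by $\sum_{i\ge0}e^{-i}r(i+1)\le3r$. So (b) holds with $N=3r$.

To check (a), put $m'=\lfloor m/2\rfloor$. By \eqref{eq:tail} and \eqref{eq:omega},
\begin{equation}\label{eq:far}
\mathbb P_v^\theta(R_v>m')\le2e^{-K/2}\le98\,e^{-3K/8}/\omega\le98\,e^{-15}/\omega .
\end{equation}
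Let $R_v'\le R_v$ be the largest bad lag not exceeding $m'$, or $0$ if there is none. It equals $R_v$ when $R_v\le m'$, and it is determined by the samples before time $v+m'$. Under $\mathbb P^\theta_v$, the last $m-m'$ LLRs of the window are independent of those samples, and their sum has density at most $2/\sigma$. For each $i\ge0$, the integral of $\varphi_\theta$ over $\{s:\lfloor(h-s)^+\rfloor=i\}$ is at most $1+1/\theta\le2/\theta$. Hence
\[
\mathbb E_v^\theta\big[\varphi_\theta(S_{v+m-1})\one\{i_v=i\}\,\big|\,R_v'\big]\le\min\Big\{1,\frac4{\theta\sigma}\Big\}\le\frac5\omega .
\]
Combining this with \eqref{eq:cm}, \eqref{eq:tail}, \eqref{eq:far} and \eqref{eq:plow},
\[
\frac{\Einf[\xi_v\one_{\G_v^c}]}{\Lambda_\theta}\le\frac{98e^{-15}}\omega+\frac5\omega\sum_{i\ge0}2e^{-10(i+1)}\le\frac1{404\,\omega}\le\frac p{4\Lambda_\theta}.
\]
This is (a). Lemma~\ref{lem:count} gives $\alpha^*(\beta)\ge\min\{1/4,\ m_\alpha p/(24r)\}$. Finally, $r\le11/\min\{1,B_\theta\}$ and $B_\theta+1/m\le2B_\theta$, which proves the lower bound in \eqref{eq:lc}.

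\begin{thebibliography}{99}
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp.~100--115, 1954.
\bibitem{Lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.
\bibitem{Mou86} G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, pp.~1379--1387, 1986.
\bibitem{Egea} D.~Egea-Roca, G.~Seco-Granados, J.~A. L\'opez-Salcedo, and H.~V. Poor, ``Performance bounds for finite moving average change detection applied to GNSS,'' arXiv:1706.05552, 2017. See also ``Performance bounds for finite moving average tests in transient change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{PK} M.~Pollak and A.~M. Krieger, ``Shewhart revisited,'' \emph{Sequential Analysis}, vol.~32, pp.~230--242, 2013.
\bibitem{Mou14} G.~V. Moustakides, ``Multiple optimality properties of the Shewhart test,'' \emph{Sequential Analysis}, vol.~33, pp.~318--344, 2014.
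\bibitem{TBKN} A.~G. Tartakovsky, N.~R. Berenkov, A.~E. Kolessa, and I.~V. Nikiforov, ``Optimal sequential detection of signals with unknown appearance and disappearance points in time,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.
\bibitem{BN} B.~Bakhache and I.~Nikiforov, ``Reliable detection of faults in measurement systems,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~14, pp.~683--700, 2000.
\bibitem{GFN12} B.~K. Gu\'epi\'e, L.~Fillatre, and I.~Nikiforov, ``Sequential detection of transient changes,'' \emph{Sequential Analysis}, vol.~31, pp.~528--547, 2012.
\bibitem{GFN17} B.~K. Gu\'epi\'e, L.~Fillatre, and I.~Nikiforov, ``Detecting a suddenly arriving dynamic profile of finite duration,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{Mana} F.~E. Mana, B.~K. Gu\'epi\'e, and I.~Nikiforov, ``Sequential detection of an arbitrary transient change profile by the FMA test,'' \emph{Sequential Analysis}, vol.~42, 2023.
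\bibitem{Two} D.~Egea-Roca, B.~K. Gu\'epi\'e, J.~A. L\'opez-Salcedo, G.~Seco-Granados, and I.~V. Nikiforov, ``Two strategies in transient change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.
\bibitem{SST} G.~Sokolov, V.~S. Spivak, and A.~G. Tartakovsky, ``Detecting an intermittent change of unknown duration,'' arXiv:2210.17342.
\bibitem{FS} X.~Fang and D.~Siegmund, ``Poisson approximation for two scan statistics with rates of convergence,'' arXiv:1403.4692.
\bibitem{TH} A.~Tajer and J.~Heydari, ``Probability-maximizing change detection: Finite-window optimality,'' arXiv:2609.02570, 2026.
\bibitem{CW} H.~P. Chan and G.~Walther, ``Detection with the scan and the average likelihood ratio,'' \emph{Statistica Sinica}, vol.~23, pp.~409--428, 2013.
\bibitem{FR} H.~Finner and M.~Roters, ``Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons,'' \emph{Statistica Sinica}, vol.~7, pp.~771--787, 1997.
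\bibitem{Spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, pp.~323--339, 1956.
\bibitem{JP} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, pp.~286--295, 1983.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{Hinkley} D.~V. Hinkley, ``Inference about the change-point in a sequence of random variables,'' \emph{Biometrika}, vol.~57, pp.~1--17, 1970.
\bibitem{ZL} Z.~Zhou and P.~Li, ``Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model,'' arXiv:1812.11269.
\bibitem{KPJ} H.~Kazemi, A.~Pensia, and V.~Jog, ``The sample complexity of distributed simple binary hypothesis testing under information constraints,'' arXiv:2506.13686, 2025.
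\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol.~34, pp.~13--18, 1980.
\bibitem{LV} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol.~30, pp.~307--358, 2007.
\end{thebibliography}
\end{document}
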